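\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage{geometry}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vz}{{\bm z}}
\newcommand{\vh}{{\bm h}}
\newcommand{\vs}{{\bm\sigma}}
\newcommand{\one}{{\bm 1}}
\newcommand{\mA}{{\bm A}}
\newcommand{\mQ}{{\bm Q}}
\newcommand{\QM}{\textup{($L_1$-$L_2$-QM)}}
\newcommand{\QMI}{\textup{($L_1$-$L_2$-QM-Ineq)}}
\newcommand{\QPL}{\textup{(QPL1)}}

\title{The Continuous Relaxation of Sparse PCA Has a Complexity Dichotomy at Every Fixed Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a fixed sparsity $k$, Sparse Principal Component Analysis is solved by enumerating supports. Its continuous relaxation maximizes a quadratic form over the intersection of the unit $L_1$ ball with the sphere of radius $R=1/\sqrt{k}$. We determine when the relaxation remains hard for fixed $R<1$. On a minor-closed class of sparsity patterns, it is NP-hard if the class contains all friendship graphs or all triangle chains, and it is solvable in quasi-polynomial time otherwise. The same two families separate the polynomial from the NP-hard cases of quadratic optimization over the $L_1$ ball. For adjacency matrices, the relaxation is polynomial when $R\ge 1/\sqrt3$ and NP-hard for every fixed $R<1/\sqrt3$.
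\end{abstract}

\section{Introduction}

Let $\mA\in\mathbb{R}^{n\times n}$ be symmetric and let $R>0$. We study the problem
\begin{equation}
(L_1\text{-}L_2\text{-QM})\quad \max_{\vx\in\mathbb{R}^n}\ \vx^T\mA\vx\quad\text{s.t.}\quad \|\vx\|_1\le 1,\ \ \|\vx\|_2=R,
\end{equation}
introduced by Jolliffe et al.\ \cite{jolliffe} as a continuous substitute for sparse principal component analysis,
\begin{equation}
(\text{SPCA})\quad \max_{\vx\in\mathbb{R}^n}\ \vx^T\mA\vx\quad\text{s.t.}\quad \|\vx\|_0\le k,\ \ \|\vx\|_2=1.
\end{equation}
A vector with at most $k$ nonzero entries satisfies $\|\vx\|_1\le\sqrt{k}\|\vx\|_2$. Up to scaling, \QM{} with $R=1/\sqrt k$ is therefore a relaxation of (SPCA). Replacing $\|\vx\|_2=R$ by $\|\vx\|_2\le R$ gives the variant \QMI, and omitting this constraint gives
\begin{equation}
(\text{QPL1})\quad \max_{\vx\in\mathbb{R}^n}\ \vx^T\mA\vx\quad\text{s.t.}\quad \|\vx\|_1\le 1.
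\end{equation}

The NP-hardness of \QPL{} is due to Hsia \cite{hsia}. Li and Xia \cite{lixia} recently established it for \QM{} and \QMI. They take $\mA$ to be an adjacency matrix and $k$ to be the size of the clique sought, so their radius must shrink as the instance grows. For constant $k$, both the clique problem and (SPCA) are solved by inspecting $O(n^k)$ supports. This enumeration is not available for the relaxation, whose feasible vectors can have $n$ nonzero entries whenever $R<1$.

The effect of restricting $\mA$ has been examined for several neighbouring problems. (SPCA) is polynomial for positive semidefinite matrices of fixed rank \cite{asteris,delpia}. \QPL{} is polynomial when $\mA$ has at most one positive eigenvalue and NP-hard when it has two \cite{onenegative}. Closest to our work, Del Pia and Khajavirad \cite{dk} show that box-constrained quadratic programming is polynomial on forests and strongly NP-hard at treewidth two. Convex quadratic problems with indicator variables are also polynomial on trees; see \cite{bfgk}. In these last two problems the constraints act on single variables, whereas each constraint of \QM{} couples all of them.

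Which instances of the relaxation remain hard when the radius is fixed? We are not aware of any earlier work on this question. Let $G(\mA)$ be the graph in which distinct $i,j$ are adjacent when $A_{ij}\ne0$. The \emph{friendship graph} $F_r$ consists of $r$ triangles sharing one vertex. The \emph{triangle chain} $T_r$ consists of a path $t_0t_1\cdots t_r$ and vertices $p_1,\dots,p_r$, with $p_j$ adjacent to $t_{j-1}$ and $t_j$. In this paper, we show that these are the only two obstructions when $G(\mA)$ ranges over a minor-closed class $\mathcal C$.
\begin{itemize}
\item If $\mathcal C$ contains all friendship graphs or all triangle chains, then \QM{} and \QMI{} are NP-hard for every fixed $R<1$, even for positive definite $\mA$. \QPL{} is NP-hard on $\mathcal C$ as well (Theorem \ref{thm:hard}).
\item Otherwise the first two problems are solvable in quasi-polynomial time, even with $R$ in the input, and \QPL{} is solvable in polynomial time (Theorem \ref{thm:alg}).
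\end{itemize}
In particular, the relaxation of $2$-sparse PCA is NP-hard for pentadiagonal covariance matrices, although $2$-sparse PCA itself amounts to $O(n^2)$ eigenvalue problems of order two. These reductions use large numbers. For the adjacency matrices of \cite{lixia}, we show that hardness begins exactly below $R=1/\sqrt3$ (Theorem \ref{thm:graphs}). We do not know whether the quasi-polynomial bound can be made polynomial, even on trees.

\section{Main results}

Bold letters denote vectors and matrices, and a set in a subscript denotes a subvector or a principal submatrix. We write
\[
k=1/R^2,\qquad \rho(\vx)=\|\vx\|_1^2/\|\vx\|_2^2,\qquad \mQ=\lambda\bm I-\mA,
\]
where $\lambda$ is a real parameter. Both $\mA$ and $k$ are rational, and $k$ need not be an integer. Optimal values may be irrational, so to \emph{solve} a problem means to compute its optimal value within $2^{-m}$, where $m$ is given in unary. The total input length is denoted by $L$. We begin with the published results that we use.

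\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(a)] \textup{(Sauer--Shelah \cite{sauer,shelah})} If a family of subsets of an $n$-set does not induce all eight subsets on any three elements, then it has at most $(n+1)^2$ members.
\item[(b)] \textup{(Erd\H{o}s--P\'osa \cite{ep})} A graph without $N$ disjoint cycles can be turned into a forest by deleting $O(N\log N)$ vertices.
\item[(c)] \textup{(See \cite{bpr})} A family of $s$ rational polynomials of degree at most $D$ in a fixed number of variables has $(sD)^{O(1)}$ realizable sign conditions. The projection of any union of these onto an axis consists of $(sD)^{O(1)}$ points and intervals. Both can be computed in time polynomial in $s$, $D$ and the size of the coefficients.
\item[(d)] \textup{(Vavasis \cite{vavasis})} The maximum of a rational quadratic function over a rational polytope is a rational number of polynomial size.
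\item[(e)] \textup{(Motzkin--Straus \cite{ms})} The adjacency matrix $\mA$ of a graph with clique number $\omega$ satisfies $\vx^T\mA\vx\le(1-1/\omega)\|\vx\|_1^2$.
\end{enumerate}
\end{lemma}

We treat the tractable side first. The algorithm lists the sign vectors that the optimality conditions allow on subtrees of $G(\mA)$. A \emph{port} of a vertex set $U$ is a vertex of $U$ with a neighbour outside $U$. A \emph{piece} is a set that induces a tree and has at most two ports. A \emph{field} on a piece $U$ is a vector $\vh\in\mathbb{R}^U$ that vanishes outside the ports. We call $\vx\in\mathbb{R}^U$, with support $S$, a \emph{stable state} at $(\lambda,\vh)$ if
\begin{equation}\label{eq:stable}
(\mQ_U\vx)_i=h_i-\operatorname{sign}x_i\ \ (i\in S),\qquad |(\mQ_U\vx)_i-h_i|\le1\ \ (i\in U\setminus S),\qquad \mQ_S\succ0.
\end{equation}
Its sign vector in $\{0,\pm1\}^U$ is then \emph{realized} at $(\lambda,\vh)$. A sign vector is \emph{$\lambda$-stable} if it is realized at $(\lambda,\vh)$ for some field $\vh$. The comparison step in the next proof is the least-element argument for $Z$-matrices \cite{cv}.

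\begin{lemma}\label{lem:count}
A piece with at most one port has at most one stable state at each $(\lambda,\vh)$. For each $\lambda$, every piece has $O(n^6)$ $\lambda$-stable sign vectors.
\end{lemma}

\begin{proof}
Since the piece $U$ is a tree, we may change the signs of coordinates so that $A_{ij}>0$ on all its edges. A \emph{cluster} of a stable state $\vx$ is a maximal connected set on which $\vx$ has a constant nonzero sign. We have $x_ix_j\le0$ on every edge leaving a cluster $C$, and hence
\[
0<\vx_C^T\mQ_C\vx_C=\sum_{i\in C}x_i(\mQ_U\vx)_i+\sum_{i\in C,\ j\in U\setminus C}A_{ij}x_ix_j\le\sum_{i\in C}h_ix_i-\|\vx_C\|_1.
\]
Thus every cluster contains a port $i$ with $h_ix_i>0$. In particular, there are at most two clusters, and a piece without ports has only the zero state.

\textbf{Comparison:} Let $\vx,\vx'$ be stable states at $(\lambda,\vh)$ and $(\lambda,\vh')$. Suppose that $\vx,\vx'\ge0$ and $\vh=\vh'$ on a set $W\subseteq U$, and that $\vx\le\vx'$ at the neighbours of $W$ in $U\setminus W$. We claim that $\vx\le\vx'$ on $W$.

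Let $S=\{i\in W:x_i>0\}$. For $i\in S$ we have $(\mQ_U\vx)_i=h_i-1\le(\mQ_U\vx')_i$, so
\[
\bigl(\mQ_S(\vx'-\vx)_S\bigr)_i\ge\sum_{j\in U\setminus S}A_{ij}(x_j'-x_j)\ge0.
\]
The matrix $\mQ_S$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. This gives the claim on $S$, and on $W\setminus S$ it is immediate.

\textbf{Uniqueness:} If there is at most one port, we may assume $\vh\ge0$. All stable states are then nonnegative, and comparison with $W=U$ shows that any two coincide.

\textbf{Counting:} Let $P$ be the path joining the ports, which is a single vertex if there is only one port. Let $\pi(i)$ be the vertex of $P$ nearest to $i$. A cluster meets $P$ in a subpath containing a port, and there are at most $2n$ such subpaths. Fix $\lambda$ and one such subpath $I$. Let $\mathcal F$ be the family of clusters $C$ with $C\cap P=I$, over all fields.

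For $C\in\mathcal F$, choose a corresponding state $\vx$ that is positive on $C$, negating the state and its field if necessary. The set $U_I=\pi^{-1}(I)$ contains $C$. Moreover, $\vx$ vanishes on $U_I\setminus C$, because a cluster containing $i\in U_I$ contains a port, and therefore contains $\pi(i)\in C$. If $C,C'\in\mathcal F$ have states $\vx,\vx'$, then
\begin{equation}\label{eq:mono}
i\in C\setminus C'\quad\Longrightarrow\quad x_{\pi(i)}>x'_{\pi(i)}.
\end{equation}
Indeed, otherwise comparison on the component of $U\setminus P$ containing $i$ would give $x_i\le x_i'=0$.

Take three vertices $i_1,i_2,i_3$, ordered by the positions of their projections along $P$. Suppose that $C$ contains only $i_2$ among them, while $C'$ contains only $i_1$ and $i_3$. By \eqref{eq:mono}, $\vx-\vx'$ is negative at $\pi(i_1)$ and $\pi(i_3)$ and positive at $\pi(i_2)$. This contradicts comparison on the set of vertices that project strictly between $\pi(i_1)$ and $\pi(i_3)$, which lies in $U_I$ and contains no port.

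Lemma \ref{lem:known}(a) now gives $|\mathcal F|\le(n+1)^2$. There are thus $O(n^3)$ possible clusters, and $O(n^6)$ sign vectors.
\end{proof}

\begin{lemma}\label{lem:merge}
Fix an integer $d$. Consider disjoint pieces, at most $d$ of which have two ports. Suppose that their fields are linear functions of $\vz\in\mathbb{R}^d$ with coefficients of size $L^{O(1)}$, and that a list of $O(n^6)$ sign vectors is given for each piece. Then only $n^{O(1)}$ tuples of listed vectors, one for each piece, are realized at a common $(\lambda,\vz)$. They can be found in time $L^{O(1)}$.
\end{lemma}

\begin{proof}
A sign vector $\vs$ with support $S$ is realized exactly when $\mQ_S\succ0$ and the vector defined by
\begin{equation}\label{eq:cramer}
\vx_S=\mQ_S^{-1}(\vh_S-\vs_S),\qquad \vx_{U\setminus S}=\bm0,
\end{equation}
has signs $\vs$ and satisfies the inequalities in \eqref{eq:stable}. By Sylvester's criterion and Cramer's rule, this is decided by the signs of $O(n)$ polynomials in $(\lambda,\vz)$ of degree $O(n)$ and polynomial size.

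Apply Lemma \ref{lem:known}(c) to the polynomials of all listed vectors together. Each of the $n^{O(1)}$ sign conditions determines which listed vectors are realized. By Lemma \ref{lem:count}, it leaves at most one choice on all but $d$ of the pieces, so it contributes $O(n^{6d})$ tuples.
\end{proof}

A \emph{table} of a piece is a partition of the $\lambda$-axis into points and open intervals, called cells, on each of which the set of $\lambda$-stable sign vectors is constant, together with these sets. We construct tables by halving, as in Gusfield's bound for parametric shortest paths \cite{gusfield}. Lemma \ref{lem:count} keeps the lists short at every level of the recursion.

\begin{lemma}\label{lem:table}
Every piece has a table with $n^{O(\log n)}$ cells, computable in time $n^{O(\log n)}L^{O(1)}$. The $0$-stable sign vectors can be listed in time $L^{O(1)}$.
\end{lemma}

\begin{proof}
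We may assume that the piece $U$ has a port. Let $u$ be a vertex whose deletion leaves components of size at most $|U|/2$. Let $v=\pi(u)$ be its projection onto the path between the ports. The components $U_j$ of $U\setminus\{u,v\}$ are pieces. At most three of them have two ports, namely those containing a port of $U$ and the one lying between $u$ and $v$.

A stable state on $U$ restricts to a stable state on each $U_j$. The field on $U_j$ is a linear function of $x_u$, $x_v$ and the values of $\vh$ at the ports of $U$, which are at most four parameters.

Compute tables of the $U_j$ recursively and take their common refinement. On each of its cells, apply Lemma \ref{lem:merge} and extend the resulting tuples by all signs at $u$ and $v$. This gives $n^{O(1)}$ candidates, which include every sign vector of $U$ that is $\lambda$-stable for some $\lambda$ in the cell.

For each candidate, the set of $\lambda$ at which it is $\lambda$-stable is the projection of the set described after \eqref{eq:cramer}. By Lemma \ref{lem:known}(c), we can compute it as a union of $n^{O(1)}$ points and intervals. The endpoints are algebraic numbers of polynomial size that depend only on $\mA$, $U$ and the candidate. Subdividing the cell at these endpoints and keeping only the stable candidates yields a table of $U$. By Lemma \ref{lem:count}, its lists again have length $O(n^6)$.

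The number of cells satisfies $N(U)\le n^{O(1)}\bigl(1+\sum_jN(U_j)\bigr)$, with an absolute constant in the exponent. The recursion has depth at most $1+\log_2n$, which proves the first assertion. If only $\lambda=0$ is required, each of the at most $n$ recursive calls handles a single cell.
\end{proof}

The next lemma cuts a graph without the two obstructions into pieces.

\begin{lemma}\label{lem:structure}
For every $r\ge2$ there is a constant $c$ with the following property. Let $G$ have at most two components and have neither $F_r$ nor $T_r$ as a minor. Then there is a set $X$ such that $G-X$ is a forest and, for every set $Z$ of at most six vertices, there is a set $B\supseteq X\cup Z$ satisfying
\begin{equation}\label{eq:B}
\begin{gathered}
|B|\le c,\quad\text{all components of $G-B$ are pieces,}\\
\text{and at most $c$ of them have two ports.}
\end{gathered}
\end{equation}
\end{lemma}

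\begin{proof}
Suppose that a component of $G$ contains more than $2r^2$ disjoint cycles. By contractions and deletions we obtain a minor consisting of these cycles, linked by single edges in the manner of a tree. This tree has at least $r$ leaves or a path on $2r$ nodes. In the second case we keep only that path.

If $r$ of the cycles meet the links in just one vertex each, contract the rest of each such cycle to an edge, and everything else to a single vertex. This produces $F_r$. Otherwise we are in the path case, and $r$ cycles meet the links in two distinct vertices. Contracting these cycles to triangles, and contracting the links and the other cycles, produces $T_r$. Both are impossible, so Lemma \ref{lem:known}(b) provides a set $X$ of bounded size such that $G-X$ is a forest.

For $v\in X$, consider the paths of $G-X$ that join two distinct neighbours of $v$. Any $r$ disjoint ones would give an $F_r$ minor centred at $v$. For a family of subtrees of a forest, the maximum number of disjoint members equals the minimum number of vertices meeting all members. Hence a set $Y$ of at most $r|X|$ vertices meets all these paths, for all $v\in X$.

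Put $B_1=X\cup Y\cup Z$. Every vertex of $B_1$ has at most one neighbour in each component of $G-B_1$. For vertices of $X$ this follows from the choice of $Y$, and for the others it holds because $G-X$ is a forest. Thus each component has at most $|B_1|$ ports, and distinct ports have distinct neighbours in $B_1$.

Assign to each component with at least two ports a pair of vertices of $B_1$ adjacent to distinct ports. If $r+1$ components received the same pair, we could contract one of them together with the pair to a single vertex, and the other $r$ would give an $F_r$ minor. So at most $r|B_1|^2$ components have two or more ports.

In each of these components, take the minimal subtree containing its ports. Obtain $B$ from $B_1$ by adding these ports and all vertices of degree at least three in these subtrees. At most $2|B_1|$ vertices are added per component. Each newly created component has at most two ports, and it has two only if it contains a segment of one of the subtrees between consecutive added vertices. The number of such segments is bounded, which proves \eqref{eq:B}.
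\end{proof}

\begin{theorem}\label{thm:alg}
Let $\mathcal C$ be a minor-closed class that omits some friendship graph and some triangle chain. For $G(\mA)\in\mathcal C$ and arbitrary $R$, the problems \QM{} and \QMI{} can be solved in time $n^{O(\log n)}L^{O(1)}$, and \QPL{} can be solved in time $L^{O(1)}$.
\end{theorem}

\begin{proof}
Choose $r\ge2$ such that $\mathcal C$ omits both $F_r$ and $T_r$, and let $c$ be given by Lemma \ref{lem:structure}. For $R\ge1$, \QM{} is trivial and \QMI{} coincides with \QPL{} \cite{lixia}, so we assume $k>1$ in these two problems. By homogeneity, their optimal values are
\begin{equation}\label{eq:hom}
\max_{\rho(\vx)\le k}\frac{\vx^T\mA\vx}{k\|\vx\|_2^2}\qquad\text{and}\qquad \max\Bigl\{0,\ \max_{\vx\ne\bm0}\frac{\vx^T\mA\vx}{\max\{\|\vx\|_1^2,\,k\|\vx\|_2^2\}}\Bigr\}.
\end{equation}
The second expression with $k=1$ is the optimal value of \QPL.

\textbf{Removing degeneracy:} Scale $\mA$ to be integral. Choose a prime $p>n$ and add $p^{-e}\operatorname{diag}(1,\dots,n)$ to $\mA$, where $e\ge1$. This preserves $G(\mA)$ and changes the optimal value by at most $np^{-e}$. After multiplication by $p^e$, the principal submatrix on any set $S$ has characteristic polynomial congruent to $\prod_{i\in S}(\lambda-i)$ modulo $p$, so its discriminant is nonzero. We may thus assume that all principal submatrices of $\mA$ have simple eigenvalues.

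We may also assume that $k>1$ is not an integer. If it is, replace it by $k'=k(1+\eta^2/6)$ for a small rational $\eta\in(0,1)$. The second expression in \eqref{eq:hom} changes by $O(\eta\|\mA\|_2)$. For the first, let $\vx$ be a unit vector with $s=\|\vx\|_1$ and $k<s^2\le k'$. Its largest entry has modulus at least $1/s$. Increasing this modulus by $\eta$ gives a vector $\vx'$ with
\[
\rho(\vx')\le\frac{(s+\eta)^2}{1+2\eta/s+\eta^2}=\frac{s^2}{1+(s^2-1)\eta^2/(s+\eta)^2}\le\frac{s^2}{1+\eta^2/6}\le k,
\]
where we used $s\ge\sqrt2$. Hence the first expression also changes by $O(\eta\|\mA\|_2)$. Both perturbations need only polynomially many bits to stay within the required accuracy.

\textbf{Optimality conditions:} Let $\vx$ be an optimal solution, with support $S$ and sign vector $\vs$. For \QMI{} and \QPL{} we may assume that its value is positive. If $\|\vx\|_1<1$, then $\vx$ is a local maximizer on a sphere, and so it is an eigenvector of $\mA$.

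Suppose that $\|\vx\|_1=1$. On $\mathbb{R}^S$ the constraints are smooth near $\vx$. The gradients of the active ones are linearly independent, since $\vx\parallel\vs$ and $\|\vx\|_2=R$ would force $k=|S|$. Hence there are unique multipliers $\lambda$ and $\mu\ge0$ with
\[
(\mA\vx)_S=\lambda\vx_S+\mu\vs_S,
\]
where $\lambda=0$ if the $L_2$ constraint is absent or inactive. By the second-order condition, $\mQ_S$ is positive semidefinite on a subspace of codimension at most two. Applying the first-order condition with one further coordinate $j\notin S$, constrained to either sign, gives $|(\mA\vx)_j|\le\mu$.

If $\mu=0$, then $\vx$ is again an eigenvector. Otherwise we rescale $\vx$ so that $\mu=1$. Then
\begin{equation}\label{eq:kkt}
(\mQ\vx)_i=-\sigma_i\ \ (i\in S),\qquad |(\mQ\vx)_i|\le1\ \ (i\notin S).
\end{equation}
The matrix $\mQ_S$ has at most two negative eigenvalues. Its eigenvalues are simple, so at most three are nonpositive.

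\textbf{Cutting the support:} Assume \eqref{eq:kkt}. Every component $K$ of $G(\mA)$ that meets $S$ satisfies $\vx_K^T\mQ_K\vx_K=-\|\vx_K\|_1<0$. Therefore $S$ lies in a union $G'$ of at most two components. Take the set $X$ of Lemma \ref{lem:structure} for $G'$, and root the forest $G'-X$.

Call a connected set $C\subseteq S\setminus X$ \emph{bad} if $\mQ_C$ is not positive definite. Start with $Z=\emptyset$. As long as some bad set avoids $Z$, choose such a set whose top vertex $v$ is deepest, and add $v$ and its parent, if any, to $Z$. A set chosen later avoids $v$ and its parent. It also avoids the descendants of $v$, since otherwise its top vertex would be deeper than $v$.

The chosen sets are thus pairwise disjoint and nonadjacent. Four of them would give a four-dimensional subspace on which $\mQ_S$ is negative semidefinite. So the process stops with $|Z|\le6$, and then $\mQ_{S\setminus(X\cup Z)}\succ0$.

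Let $B\supseteq X\cup Z$ satisfy \eqref{eq:B} in $G'$. By \eqref{eq:kkt}, the restriction of $\vx$ to each component of $G'-B$ is a stable state for the field $h_i=\sum_{j\in B}A_{ij}x_j$.

\textbf{The algorithm:} Evaluate \eqref{eq:hom} at the $n$ eigenvectors of $\mA$, discarding infeasible ones. Then try every union $G'$ of at most two components of $G(\mA)$ and every $B\subseteq V(G')$ satisfying \eqref{eq:B}. There are $O(n^{c+2})$ choices.

For each choice, compute the tables of the components of $G'-B$. On every cell of their common refinement, apply Lemma \ref{lem:merge} with $\vz=\vx_B$, and extend the resulting tuples by all signs on $B$. This produces $n^{O(\log n)}$ sign vectors on $G'$.

For each of them, \eqref{eq:cramer} expresses $\vx$ as a rational function of the at most $c+1$ variables $(\lambda,\vx_B)$. Where the sign vector is realized, $\|\vx\|_1$ is linear in $\vx$. By Lemma \ref{lem:known}(c), we can decide in polynomial time whether some such nonzero $\vx$ is feasible in \eqref{eq:hom} and reaches a given value. Bisection then finds the best value to the required accuracy.

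Only feasible vectors are counted, and we have shown that an optimal one is among them. Lemma \ref{lem:table} gives the running time. For \QPL, only $\lambda=0$ is needed.
\end{proof}

We turn to the hard side. As in \cite{lixia}, we bound the objective by means of $\|\vx\|_1^2$ and ask whether the bound is attained. Encoding a subset problem in the zeros of a copositive form goes back to Murty and Kabadi \cite{mk}. Here the form must also respect a prescribed graph, and its zeros must reach a prescribed radius.

\begin{lemma}\label{lem:cert}
Suppose that
\begin{equation}\label{eq:cert}
\vx^T\mA\vx=(\one^T\vx)^2-\Phi(\vx)-\sum_ic_iy_iz_i,
\end{equation}
where $\Phi$ is a positive semidefinite quadratic form, the $(y_i,z_i)$ are disjoint pairs of coordinates of $\vx$, and $0<c_i<4$. Let
\[
\mathcal Z=\{\vx\ge\bm0:\ \vx\ne\bm0,\ \Phi(\vx)=0,\ y_iz_i=0\text{ for all }i\}.
\]
If $\mathcal Z$ contains a vector with $\rho(\vx)=k$, then \QM, \QMI{} and \QPL{} all have optimal value $1$. If $\mathcal Z$ is empty, then their optimal values are at most $1-2^{-q}$, where $q$ is polynomial in the size of $\mA$.
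\end{lemma}

\begin{proof}
We have
\[
\|\vx\|_1^2-\vx^T\mA\vx=4\sum_{i<j}\max\{0,-x_ix_j\}+\sum_ic_iy_iz_i+\Phi(\vx).
\]
Since $0<c_i<4$, the right-hand side is nonnegative, and it vanishes at $\vx\ne\bm0$ exactly when $\vx$ or $-\vx$ lies in $\mathcal Z$. A vector of $\mathcal Z$ with $\rho(\vx)=k$, scaled to $\|\vx\|_1=1$, is feasible for all three problems and has value $1$.

If $\mathcal Z$ is empty, the optimal value of \QPL{} is less than $1$, and it bounds the other two values. Lemma \ref{lem:known}(d), applied to the part of the $L_1$ ball in each orthant, gives the stated gap.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $R\in(0,1)$ with $R^2$ rational. Let $\mathcal C$ be a minor-closed class that contains all friendship graphs or all triangle chains. Then \QM{} and \QMI{} are NP-hard for positive definite $\mA$ with $G(\mA)\in\mathcal C$. Moreover, \QPL{} is NP-hard for symmetric $\mA$ with $G(\mA)\in\mathcal C$.
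\end{theorem}

\begin{proof}
Given positive integers $a_1,\dots,a_d,b$, it is NP-complete to decide whether some subfamily of the $a_i$ has sum $b$, and also whether some subfamily has product $b$ \cite{gj}. For each of the two families of graphs we construct a matrix of the form \eqref{eq:cert}. The set $\mathcal Z$ will be empty for a negative instance and will contain a vector with $\rho(\vx)=k$ for a positive one.

By Lemma \ref{lem:cert}, this proves hardness for symmetric matrices. Adding $M\bm I$ for a large $M>0$ makes $\mA$ positive definite. For \QM{} and \QMI, the optimal value then becomes $1+MR^2$ in the positive case and at most $1+MR^2-2^{-q}$ in the negative case.

\textbf{Friendship graphs:} Since $k>1$, there is a positive rational vector $\bm\gamma=(\gamma_1,\dots,\gamma_J)$, depending only on $k$, with $k/2<\rho(\bm\gamma)<k$. Let $C=C_0(1+d+b)$, where $C_0$ is a large integer depending only on $k$, and put $\Lambda=1+d+b+C\sum_j\gamma_j$.

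The coordinates are $t$, pairs $(y_i,z_i)$ for $i\le d$, and pairs $(u_j,v_j)$ for $j\le J$. Define $\mA$ by \eqref{eq:cert} with $c_i=1$ and
\[
\Phi(\vx)=(\one^T\vx-\Lambda t)^2+\sum_{i=1}^d\Bigl(y_i+\frac{z_i}{1+a_i}-t\Bigr)^2+\sum_{j=1}^J(u_j+v_j-C\gamma_jt)^2.
\]
Every monomial of $(\one^T\vx)^2-(\one^T\vx-\Lambda t)^2$ contains $t$. Hence $G(\mA)$ is a subgraph of $F_{d+J}$ with centre $t$.

A vector of $\mathcal Z$ satisfies $\Lambda t=\one^T\vx>0$, so we may take $t=1$. Each pair $(y_i,z_i)$ is then $(1,0)$ or $(0,1+a_i)$. The equation $\one^T\vx=\Lambda$ says that the $a_i$ with $z_i>0$ sum to $b$. Thus $\mathcal Z$ is nonempty exactly when the subset sum instance is positive.

In that case each amount $C\gamma_j$ may be divided arbitrarily between $u_j$ and $v_j$, while the other coordinates sum to $C/C_0$. For large $C_0$, taking all $v_j=0$ makes $\rho(\vx)$ close to $\rho(\bm\gamma)<k$. Taking all $u_j=v_j$ makes it close to $2\rho(\bm\gamma)>k$. By continuity, some division gives $\rho(\vx)=k$.

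\textbf{Triangle chains:} Put $K=\lceil k\rceil$, $N=3d+K$ and $\delta=\delta_0/(Nb)$, where $\delta_0>0$ is a small rational depending only on $k$. Let $m_i=1-2\delta-5b\delta(i-1)$ for $1\le i\le d+1$. The coordinates are the vertices of $T_N$, and we write $y_i=p_{3i-2}$ and $z_i=p_{3i-1}$ for $i\le d$. Consider the linear system
\begin{align}
t_{j-1}-p_j-t_j&=\delta\,t_0&&(1\le j\le N),\label{eq:e1}\\
t_{3i-2}+\frac{y_i}2-\frac{z_i}{1+a_i}&=m_i\,t_0&&(1\le i\le d),\label{eq:e2}\\
t_{3i-1}+t_{3i}&=(m_i+m_{i+1})\,t_0&&(1\le i\le d),\label{eq:e3}\\
t_{3d}&=\bigl(m_{d+1}+(b+1)\delta\bigr)\,t_0.\label{eq:e4}
\end{align}

We first describe its nonnegative solutions with $t_0=1$ and $y_iz_i=0$. Put $D_i=t_{3i-3}-\delta-m_i$, so that $D_1=\delta$. Equations \eqref{eq:e1}--\eqref{eq:e3} give
\[
\frac{y_i}2+\frac{z_i}{1+a_i}=D_i,\qquad D_{i+1}=y_i+z_i-D_i,\qquad p_{3i}=(5b-3)\delta-2D_{i+1}.
\]
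Hence $D_{i+1}=D_i$ if $z_i=0$, and $D_{i+1}=a_iD_i$ if $y_i=0$. Equation \eqref{eq:e4} says that $D_{d+1}=b\delta$. A solution therefore yields a subfamily with product $b$.

Conversely, such a subfamily gives $0<D_i\le b\delta$ for all $i$. Then $p_1,\dots,p_{3d}\ge0$, and $t_0\ge\dots\ge t_{3d}=1-O(\delta_0)$. The last $K$ equations of \eqref{eq:e1} allow $p_{3d+1},\dots,p_N,t_N$ to be arbitrary nonnegative numbers with sum $t_{3d}-K\delta$. We call these $K+1$ coordinates \emph{free}.

We now turn the system into a matrix supported on $T_N$. Write its equations as $\ell_e(\vx)=r_et_0$, where every $r_e$ is positive. Give the $j$th equation of \eqref{eq:e1} the weight $\theta_e=1+(N-j)\delta$, and all other equations the weight $\theta_e=\delta^2$. Define
\[
g=\sum_e\theta_e\ell_e,\qquad \gamma=\sum_e\theta_er_e,\qquad \Lambda=1+(N-1)\delta,\qquad w=(\Lambda+\gamma)t_0-g.
\]
All coefficients of the linear form $w$ are positive. Indeed, those of $p_1,\dots,p_N,t_N$ are $1+O(N\delta)$, those of $t_1,\dots,t_{N-1}$ lie in $[\delta-2\delta^2,\delta]$, and that of $t_0$ is $\gamma=O(N\delta)$. Set
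\[
\Phi=(g-\gamma t_0)^2+\Lambda\sum_e\frac{\theta_e}{r_e}(\ell_e-r_et_0)^2.
\]
The zeros of $\Phi$ are the solutions of \eqref{eq:e1}--\eqref{eq:e4}, and $w=\Lambda t_0$ at these points. In $w^2-\Phi$ the terms $g^2$ and $gt_0$ cancel, leaving
\[
w^2-\Phi=(\Lambda^2+\Lambda\gamma)t_0^2-\Lambda\sum_e\frac{\theta_e}{r_e}\ell_e^2.
\]
The only monomials on the right that join nonadjacent vertices of $T_N$ come from \eqref{eq:e2}. They are $c_iy_iz_i$, with $c_i=\Lambda\delta^2/(m_i(1+a_i))>0$. Thus the form $w^2-\Phi-\sum_ic_iy_iz_i$ is supported on $T_N$.

Finally, multiply each coordinate by its coefficient in $w$, and let $\mA$ be the matrix of this form in the new coordinates. Then $w=\one^T\vx$, and the new $c_i$ are positive and $O(\delta^2)$, so \eqref{eq:cert} holds. A vector of $\mathcal Z$ has $w>0$ and hence $t_0>0$. Consequently $\mathcal Z$ is nonempty exactly when the subset product instance is positive.

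In that case the free coordinates are scaled by factors $1+O(\delta_0)$, and all other coordinates have total mass $O(\delta_0)$ after scaling. As the free mass moves from a single coordinate to the uniform distribution, $\rho(\vx)$ moves continuously from near $1$ to near $K+1$. For small $\delta_0$ it passes through $k$.
\end{proof}

\begin{corollary}\label{cor:band}
\QM{} is solvable in polynomial time when $G(\mA)$ has maximum degree at most two, and in particular for tridiagonal matrices. For every fixed $R\in(0,1)$ it is NP-hard for positive definite pentadiagonal matrices.
\end{corollary}

\begin{proof}
Graphs of maximum degree at most two form a minor-closed class that omits $F_2=T_2$. Their pieces are paths whose ports are endpoints. Every cluster contains a port, so one explicit list of $O(n^2)$ sign vectors contains all those that are $\lambda$-stable for any $\lambda$. Using these lists in place of the tables makes the algorithm of Theorem \ref{thm:alg} polynomial. For the second assertion, order the vertices of a triangle chain as $t_0,p_1,t_1,p_2,\dots$ and use the second reduction of Theorem \ref{thm:hard}.
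\end{proof}

We close with the instances of \cite{lixia}, where the graph is arbitrary but all weights are equal to one. The bipartite graph $H_0$ below adapts the construction in Johnson's proof that the balanced biclique problem is NP-complete \cite{johnson}.

\begin{theorem}\label{thm:graphs}
For adjacency matrices, \QM{} is solvable in polynomial time if $R\ge1/\sqrt3$. For every fixed $R<1/\sqrt3$ it is NP-hard, even to approximate within an inverse-polynomial error.
\end{theorem}

\begin{proof}
Since $\mA$ is nonnegative, it suffices to consider $\vx\ge\bm0$.

\textbf{The case $1\le k\le3$:} Every feasible vector satisfies $\vx^T\mA\vx\le\|\vx\|_1^2-\|\vx\|_2^2\le1-1/k$ \cite{lixia}. If the graph has a clique of size $\lceil k\rceil$, this bound is attained on that clique. Otherwise the graph is triangle-free.

If it then has a vertex of degree at least three, we must have $k>2$. Give this vertex the weight $1/2$ and divide another $1/2$ among three of its neighbours. The objective is $1/2$, which is optimal by Lemma \ref{lem:known}(e), and $\|\vx\|_2^2$ can take every value in $[1/3,1/2]$. All remaining graphs are covered by Corollary \ref{cor:band}.

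\textbf{The case $k>3$:} Put $r=\lceil k\rceil-1$, so that $3\le r<k\le r+1$. We reduce from the problem of deciding whether a graph $\Gamma$ on $\nu$ vertices has a clique of size $t$. We may assume that $2\le t<\nu$ and that $\Gamma$ has at least $\binom t2$ edges.

Let $H_0$ be bipartite, with $\alpha=t^2(t-1)^2$ copies of each vertex of $\Gamma$ on the left and $\beta=2(2t-1)(\nu-t)^2$ copies of each edge on the right. Join a copy of a vertex to a copy of an edge when they are not incident in $\Gamma$. Let $N$ be the number of vertices of $H_0$.

Consider a biclique of $H_0$ with $p\ge1$ left vertices and $q\ge1$ right vertices. If the edges on its right side cover $j$ vertices of $\Gamma$, then
\[
\frac1p+\frac1q\ge f(j):=\frac1{\alpha(\nu-j)}+\frac2{\beta j(j-1)}.
\]
The function $f$ is strictly convex on $(1,\nu)$, and $f'(t)=0$. Put $\tau=f(t)\le2$. Some biclique therefore has $1/p+1/q=\tau$ if and only if $\Gamma$ has a $t$-clique. Otherwise every biclique has $1/p+1/q\ge\tau+N^{-4}$, because all denominators involved are at most $N$.

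Let $\varepsilon=1/(16N^5)$ and $M=(r-1)/\varepsilon^2$. Form $H$ from $H_0$ by replacing each vertex with $M$ nonadjacent twins. Our instance is the disjoint union of the complete graph $K_r$ and $H$. For a probability vector $\vy$ on $H$, write
\[
\psi(\vy)=\vy^T\mA_H\vy-(r-1)\|\vy\|_2^2,\qquad \psi_*=\frac12-\frac{\varepsilon^2\tau}4.
\]
Let $s_*\in(0,1)$ solve $(1-s)^2/r+\tau s^2/(4M)=1/k$. It exists by continuity, and $s_*\ge s_0:=1-\sqrt{r/k}>0$. With $\varphi(s)=(1-1/r)(1-s)^2+s^2/2$, define
\[
v_*=\varphi(s_*)=\frac{r-1}k+s_*^2\psi_*\ \ge\ \frac12+\frac{s_0^2}4.
\]
The inequality uses $(r-1)/k\ge(r-1)/(r+1)\ge1/2$.

If $\Gamma$ has a $t$-clique, spread the mass $1-s_*$ uniformly over $K_r$ and the mass $s_*/2$ uniformly over each side of the corresponding biclique of $H$. This vector is feasible and has value $v_*$.

Suppose now that $\Gamma$ has no $t$-clique. We claim that $\psi(\vy)\le\psi_*-\varepsilon^3$ for every $\vy$. This is clear if $\vy^T\mA_H\vy\le1/2-\varepsilon^2$. Otherwise, let $\bar\vy$ be obtained by summing $\vy$ over each class of twins, and let $a$ be its mass on the left. Then
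\[
\varepsilon^2>\frac12-\vy^T\mA_H\vy=2\Bigl(a-\frac12\Bigr)^2+2\sum\bar y_i\bar y_j,
\]
where the sum runs over nonadjacent pairs on opposite sides of $H_0$. The vertices with $\bar y_i>\varepsilon$ thus form a biclique with mass at least $1/2-N\varepsilon$ on each side. By the Cauchy--Schwarz inequality,
\[
M\|\vy\|_2^2\ge\|\bar\vy\|_2^2\ge\Bigl(\frac14-N\varepsilon\Bigr)(\tau+N^{-4})\ge\frac\tau4+\varepsilon,
\]
which proves the claim.

Write a nonnegative feasible vector as $\vx=(\bm u,s\vy)$, with $\bm u$ on $K_r$ and $0\le s\le1$. The contribution of $\bm u$ to the objective is at most $(r-1)\|\bm u\|_2^2$, and by Lemma \ref{lem:known}(e) it is at most $(1-1/r)(1-s)^2$. Therefore
\[
\vx^T\mA\vx\le\min\Bigl\{\frac{r-1}k+s^2(\psi_*-\varepsilon^3),\ \varphi(s)\Bigr\}.
\]
Let $\xi=s_0^2\varepsilon^3/2$. If $s\le s_*+\xi$, the first term is at most $v_*-\xi$. If $s>s_*+\xi$, the convexity of $\varphi$ and the value $\varphi(1)=1/2$ give
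\[
\varphi(s)\le v_*-\xi\,(v_*-1/2)\le v_*-\xi s_0^2/4.
\]
In both cases the objective falls short of $v_*$ by an inverse-polynomial amount. An approximation of the optimal value to a third of this amount decides whether $\Gamma$ has a $t$-clique.
\end{proof}

\end{document}
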